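\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue}

\def\ER{Erd\H{o}s--R\'enyi\ }
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Kn}{\mathcal K_n}
\newcommand{\ee}{\mathsf e}
\newcommand{\vv}{\mathsf v}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\iso}{\operatorname{iso}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the low-degree transition for detecting correlated stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take a sparse stochastic block model with $k$ communities, average degree $\lambda$ and divergence parameter $\epsilon$, subsample it twice with probability $s$, and relabel one of the two copies at random. Chen, Ding, Gong and Li located the threshold at which low-degree polynomials can tell this pair from two independent \ER graphs: it is $s=\min\{\sqrt\alpha,\frac1{\lambda\epsilon^2}\}$, where $\alpha\approx0.338$ is Otter's constant.

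We give a short and self-contained proof of both halves of their theorem. The hardness proof uses no conditioning. An explicit signed weight with bounded second moment removes dense subgraphs and short cycles from the low-degree expansion exactly, and one operator norm bound controls the remaining terms. As a result, strong separation is ruled out for the original planted law, with no modification, up to degree $n^{\delta}$ for a constant $\delta>0$.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns two sparse random graphs that inherit their edges from a single stochastic block model. We begin with the model. The parameters $k\ge2$, $\lambda>0$ and $\epsilon,s\in(0,1)$ are fixed throughout, and $n\to\infty$.

\begin{defn}[Stochastic block model]
Give the vertices $i\in[n]$ independent uniform labels $\sigma_i\in[k]$. For a pair $e=\{i,j\}$ of distinct vertices, put $\omega_e=k-1$ if $\sigma_i=\sigma_j$ and $\omega_e=-1$ otherwise. Given $\sigma$, let $G$ contain each pair $e$ independently with probability $(1+\epsilon\omega_e)\lambda/n$. The law of $G$ is denoted by $\mathcal S(n,\frac\lambda n;k,\epsilon)$.
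\end{defn}

\begin{defn}[Correlated stochastic block models]
Given $G\sim\mathcal S(n,\frac\lambda n;k,\epsilon)$, form two subgraphs independently, each keeping every edge of $G$ independently with probability $s$. Let $A$ be the first, and let $B$ be the image of the second under an independent uniform permutation $\pi_*$ of $[n]$. We write $\Pb=\Pb_n$ for the law of $(A,B)$, and $\Qb=\Qb_n$ for the law of two independent \ER graphs on $[n]$ with edge density $p=\lambda s/n$.
\end{defn}

In the detection problem we observe $(A,B)$ and must decide between $\Pb$ and $\Qb$. The answer for polynomial tests involves the set $\mathcal T_m$ of unlabeled trees with $m$ edges. Otter \cite{Otter48} proved that
\begin{equation}\label{eq-otter}
|\mathcal T_m|^{1/m}\longrightarrow 1/\alpha\quad\text{as }m\to\infty,\qquad\text{where }\alpha\approx0.338 .
\end{equation}
Our aim is a simple proof of the following theorem of Chen, Ding, Gong and Li \cite[Theorem~1.3]{CDGL24+}. Apart from textbook facts, \eqref{eq-otter} is the only result that we quote.

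\begin{thm}[Low-degree detection threshold, informal]\label{thm-main}
The following hold.
\begin{enumerate}
\item[(1)] Let $s>\min\{\sqrt\alpha,\frac1{\lambda\epsilon^2}\}$, and let $D_n\to\infty$ with $D_n=o(\frac{\log n}{\log\log n})$. Then a test based on a polynomial of degree at most $D_n$ decides between $\Pb$ and $\Qb$ in time $n^{2+o(1)}$, with both error probabilities tending to $0$.
\item[(2)] Let $s<\min\{\sqrt\alpha,\frac1{\lambda\epsilon^2}\}$. Then no polynomial of degree $n^{o(1)}$ strongly separates $\Pb$ and $\Qb$.
\end{enumerate}
Theorems~\ref{thm-upper} and~\ref{thm-lower} give the precise statements.
\end{thm}

\begin{remark}\label{rmk-compare}
The formal version of Part (2) in \cite[Theorem~2.5]{CDGL24+} asserts that there are events $\mathcal E_n$ with $\Pb_n(\mathcal E_n)\ge c>0$, and laws $\Pb_n'$ within total variation distance $o(1)$ of $\Pb_n(\cdot\mid\mathcal E_n)$, such that no polynomial of degree $n^{o(1)}$ strongly separates $\Pb_n'$ and $\Qb_n$. Its authors point out that this leaves the same question for $\Pb_n$ itself unresolved. We prove the assertion with $\mathcal E_n$ the whole space and $\Pb_n'=\Pb_n$, and for all degrees up to a fixed power of $n$.
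\end{remark}

\begin{remark}
As an intermediate step, \cite{CDGL24+} bounds the low-degree likelihood ratio of the probability measure $\Pb_n'$. Bounds of that kind are the input to the reductions in \cite{Li25+}. Our proof bypasses this step and does not reprove it: the measure for which we obtain such a bound is signed.
\end{remark}

\begin{remark}
For $k=1$ the model does not depend on $\epsilon$, so the term $\frac1{\lambda\epsilon^2}$ must be dropped from the threshold. With that change our proofs cover this case as well.
\end{remark}

\subsection{Background and related work}

\textbf{Community detection.} Each of $A$ and $B$ is a block model of average degree $\lambda s$, whose Kesten--Stigum threshold \cite{KS66} is $\epsilon^2\lambda s=1$. Its role as a computational threshold was predicted in \cite{DKMZ11}. Above it, cycle counts detect the communities \cite{MNS15}; see \cite{HS17,Banerjee18} for the centered counts that we use. Low-degree lower bounds below it appear in \cite{HS17,BBK+21}.

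\medskip\noindent\textbf{Correlated random graphs.} For correlated \ER graphs, Mao, Wu, Xu and Yu \cite{MWXY24} showed that centered tree counts detect any correlation above $\sqrt\alpha$. The tree statistic in Section~\ref{sec-upper} is theirs. Ding, Du and Li \cite{DDL23+} proved a matching low-degree lower bound in the sparse regime by conditioning on the absence of dense subgraphs. We take from them the idea of admissible graphs, the use of a supermodular density functional, and the observation that admissible graphs are hardly more numerous than trees.

\medskip\noindent\textbf{Correlated stochastic block models.} The closest work is \cite{CDGL24+}, which contains the only earlier proof of Theorem~\ref{thm-main} that we know of. The follow-up \cite{Li25+} builds on that result. Two further ingredients of our proof come from \cite{CDGL24+}. One is that short cycles must be excluded along with dense subgraphs. The other is to organize moments by the intersection of two graphs, and to split the remaining edges into paths and cycles.

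\medskip\noindent\textbf{Low-degree tests.} We refer to \cite{Wein25+} for a survey, and to \cite{BW27+} for a recent discussion of strong separation. When rare events inflate the low-degree likelihood ratio, the usual remedy is to condition them away, as in \cite{BAH+22,DDL23+,CDGL24+}. The weight that we use instead is a dual certificate built from an orthogonal family on a space that includes the latent variables. In this respect it follows the method of Sohn and Wein \cite{SW25} for estimation, which was adapted to planted-versus-planted testing in \cite{SGSW26+}.

\subsection{Our contributions}

The proof in \cite{CDGL24+} takes about seventy pages. Three changes account for the shortening.

\medskip\noindent(i) \emph{Truncation without conditioning.} Strong separation requires a small variance under $\Pb$, and we use this directly. If a random variable $u$ has mean $1$ and bounded second moment, then reweighting by $u$ moves the mean of any statistic by $O(1)$ standard deviations, even if $u$ takes negative values. Inclusion--exclusion gives such a $u$ that sets every inadmissible moment to zero and leaves the other moments \emph{unchanged} (Proposition~\ref{prop-weight}). This replaces the edge-deletion measure of \cite{CDGL24+}, its total variation analysis, the projection onto admissible polynomials, and all estimates of conditional moments.

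\medskip\noindent(ii) \emph{One operator norm.} We remove $\pi_*$ by symmetry, and then dominate the matrix of admissible moments entrywise by $\mathtt X^{\top}\Lambda\mathtt X$ with $\Lambda$ diagonal. The two thresholds then decouple. The operator $\mathtt X$ is bounded because $\epsilon^2\lambda s<1$, and $\Lambda$ is square-summable over unlabeled graphs because $s^2<\alpha$. No automorphisms are counted in the hardness proof.

\medskip\noindent(iii) \emph{One power count for the upper bound.} A single estimate disposes of all error terms, for trees and for cycles alike. Both statistics can be evaluated exactly, so color coding is not needed.

\subsection{Notation}

We identify $A$ and $B$ with their edge indicators $(A_e)$ and $(B_e)$, and use the following conventions.
\begin{itemize}
\item \emph{Graphs.} Graphs are subgraphs of the complete graph $\Kn$ on $[n]$, unless constructed otherwise. We write $V(H)$ for the vertex set of $H$, and $\vv(H)$, $\ee(H)$, $\iso(H)$ for its numbers of vertices, edges and isolated vertices. An edge is \emph{pendant} if it has an endpoint of degree $1$.
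\item \emph{Edge sets.} An edge set is regarded as a graph without isolated vertices. Unions and intersections of edge sets are again edge sets.
\item \emph{Cycle rank.} We put $\beta(H)=\ee(H)-\vv(H)+\#\{\text{components of }H\}$.
\item \emph{Unlabeled graphs.} An unlabeled graph $\mathbf H$ is identified with the set of its copies in $\Kn$. Thus $|\mathbf H|=n!/((n-\vv(\mathbf H))!\Aut(\mathbf H))$, where $\Aut$ counts automorphisms.
\end{itemize}
All statements are for sufficiently large $n$. Constants, including those in $O(\cdot)$, depend only on $k,\lambda,\epsilon,s$.

\subsection{Organization of this paper}

Section~\ref{sec-framework} states the two halves of Theorem~\ref{thm-main} precisely. They are proved in Sections~\ref{sec-upper} and~\ref{sec-lower}. The appendices contain the proofs of four elementary lemmas.

\section{The low-degree framework}\label{sec-framework}

A polynomial means a sequence $f=f_n$ of real polynomials in the variables $A_e,B_e$. We use the notion of success from \cite{BAH+22}.

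\begin{defn}
A polynomial $f$ \emph{strongly separates} $\Pb$ and $\Qb$ if
\[
\sqrt{\max\{\Var_{\Pb}[f],\Var_{\Qb}[f]\}}\,\Big/\,\big|\Eb_{\Pb}[f]-\Eb_{\Qb}[f]\big|\longrightarrow0 .
\]
\end{defn}

\begin{thm}\label{thm-upper}
Let $s>\min\{\sqrt\alpha,\frac1{\lambda\epsilon^2}\}$, and let $D_n\to\infty$ with $D_n=o(\frac{\log n}{\log\log n})$. Then some polynomial of degree at most $D_n$ strongly separates $\Pb$ and $\Qb$. Moreover, a deterministic test based on this polynomial uses $O(n^2)$ arithmetic operations and has both error probabilities tending to $0$.
\end{thm}

\begin{thm}\label{thm-lower}
Let $s<\min\{\sqrt\alpha,\frac1{\lambda\epsilon^2}\}$. There are constants $\delta,C>0$ such that every polynomial $f$ of degree at most $n^\delta$ satisfies
\[
\big|\Eb_{\Pb}[f]-\Eb_{\Qb}[f]\big|\le C\Big(\sqrt{\Var_{\Pb}[f]}+\sqrt{\Var_{\Qb}[f]}\Big).
\]
In particular, no such polynomial strongly separates $\Pb$ and $\Qb$.
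\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Theorem~\ref{thm-upper} gives Part (1). Theorem~\ref{thm-lower} gives Part (2), including the formal version in Remark~\ref{rmk-compare}.
\end{proof}

Both proofs start by removing the permutation. The \emph{aligned model} is the joint law of $(\sigma,A,B)$ when $\pi_*$ is the identity. \emph{From now on, $\Eb$ and $\Var$ without a subscript refer to the aligned model.} Call $f$ \emph{invariant} if $f(\pi_1A,\pi_2B)=f(A,B)$ for all permutations $\pi_1,\pi_2$ of $[n]$.

\begin{lemma}\label{lem-symmetry}
An invariant polynomial has the same law under $\Pb$ as in the aligned model. It suffices to prove Theorem~\ref{thm-lower} for invariant polynomials.
\end{lemma}
\begin{proof}
The first claim is immediate. For the second, note that each map $(A,B)\mapsto(\pi_1A,\pi_2B)$ preserves $\Qb$. It also preserves $\Pb$, because the aligned pair is invariant in law under a common relabeling and $\pi_*$ is uniform. So averaging $f$ over these maps preserves both means, and increases neither the variances nor the degree.
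\end{proof}

\section{Detection via counting trees and cycles}\label{sec-upper}

This section proves Theorem~\ref{thm-upper}. We first introduce a basis and compute its moments, both of which are used again in Section~\ref{sec-lower}.

\begin{defn}
Put $\bar A_e=(A_e-p)/\sqrt{p(1-p)}$, and define $\bar B_e$ likewise. For edge sets $S,S_1,S_2$ let
\[
\psi_S(A)=\prod_{e\in S}\bar A_e,\qquad \phi_{S_1,S_2}=\psi_{S_1}(A)\,\psi_{S_2}(B).
\]
\end{defn}

Under $\Qb$, the $\phi_{S_1,S_2}$ with $\ee(S_1)+\ee(S_2)\le D$ form an orthonormal basis of the polynomials of degree at most $D$. In the aligned model, the pairs $(A_e,B_e)$ are independent given $\sigma$, with laws $\Pb_e$ determined by
\begin{equation}\label{eq-edge-law}
\Pb_e(1,1)=sp(1+\epsilon\omega_e),\qquad \Pb_e(1,0)=\Pb_e(0,1)=(1-s)p(1+\epsilon\omega_e).
\end{equation}
So the conditional mean of any function of $(A_e,B_e)$ is affine in $\omega_e$. Set $\theta=\epsilon\sqrt{p/(1-p)}$ and $\rho=\frac{s-p}{1-p}$, so that $n\theta^2\to\epsilon^2\lambda s$ and $\rho\to s$. Then
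\begin{equation}\label{eq-edge-moments}
\begin{gathered}
\Eb[\bar A_e\mid\sigma]=\Eb[\bar B_e\mid\sigma]=\theta\omega_e,\qquad
\Eb[\bar A_e\bar B_e\mid\sigma]=\rho+\tfrac{s-2p}{1-p}\,\epsilon\omega_e,\\
\Eb[\bar A_e^2\mid\sigma]=\Eb[\bar B_e^2\mid\sigma]=1+\tfrac{1-2p}{1-p}\,\epsilon\omega_e .
\end{gathered}
\end{equation}
The next lemma, proved in Section~\ref{app-labels}, averages products of such factors over the labels.

\begin{lemma}\label{lem-labels}
Let $U$ be an edge set and $R=\Eb\big[\prod_{e\in U}(a_e+b_e\omega_e)\big]$, where $a_e,b_e\in\mathbb R$.
\begin{enumerate}
\item[(i)] If $a_e=0$ for some pendant edge $e$ of $U$, then $R=0$.
\item[(ii)] $|R|\le k^{\beta(U)}\prod_{e\in U}\max\{|a_e|,|b_e|\}$.
\item[(iii)] $R=\prod_e a_e$ if $U$ is a forest, and $R=\prod_e a_e+(k-1)\prod_e b_e$ if $U$ is a cycle.
\end{enumerate}
\end{lemma}

For the rest of this section let $m=\lfloor D_n/2\rfloor$. Then $m\to\infty$, while $m^{O(m)}$ and $(\log n)^m$ are $n^{o(1)}$. With $\mathbf C_m$ denoting the $m$-cycle, define
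\[
F_{\mathbf H}(A)=|\mathbf H|^{-1/2}\sum_{S\in\mathbf H}\psi_S(A),\qquad
f_{\mathcal T}=\sum_{\mathbf H\in\mathcal T_m}F_{\mathbf H}(A)F_{\mathbf H}(B),\qquad
f_{\mathcal C}=F_{\mathbf C_m}(A).
\]
Both statistics are invariant and have degree at most $D_n$. By orthonormality, under $\Qb$ they have mean $0$, and variances $|\mathcal T_m|$ and $1$ respectively.

\begin{proposition}\label{prop-moments}
In the aligned model we have
\begin{enumerate}
\item[(1)] $\Eb[f_{\mathcal T}]=|\mathcal T_m|\rho^m+O(n^{-1+o(1)})$ and $\Eb[f_{\mathcal C}]=(k-1)\theta^m|\mathbf C_m|^{1/2}$;
\item[(2)] $\Var[f_{\mathcal T}]\le2|\mathcal T_m|+o(1)$ and $\Var[f_{\mathcal C}]\le k+o(1)$.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem-algorithm}
If $A$ and $B$ have maximum degree at most $\log n$, then $f_{\mathcal T}$ and $f_{\mathcal C}$ can be computed from their adjacency lists in $n^{1+o(1)}$ arithmetic operations.
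\end{lemma}

Lemma~\ref{lem-algorithm} is proved in Section~\ref{app-algorithm}, and Proposition~\ref{prop-moments} in the two subsections below.

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
If $s>\sqrt\alpha$, then $|\mathcal T_m|\rho^{2m}\to\infty$ by \eqref{eq-otter}. If $\epsilon^2\lambda s>1$, then $\theta^{2m}|\mathbf C_m|=(1+o(1))(n\theta^2)^m/(2m)\to\infty$. By Lemma~\ref{lem-symmetry} and Proposition~\ref{prop-moments}, $f_{\mathcal T}$ strongly separates $\Pb$ and $\Qb$ in the first case, and $f_{\mathcal C}$ does so in the second.

The test reads the input in time $O(n^2)$ and answers arbitrarily if some degree exceeds $\log n$. Under either law this has probability at most $2n(k\lambda)^{j}/j!=o(1)$, where $j=\lceil\log n\rceil$. Otherwise it computes the statistic by Lemma~\ref{lem-algorithm} and compares it with half of the main term in Proposition~\ref{prop-moments}(1). Both errors vanish by Chebyshev's inequality.
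\end{proof}

\subsection{The first moment}

We set up one expansion that serves for both moments. Let $r\in\{2,4\}$ and $Y_1,\dots,Y_r\in\{A,B\}$. Let $\mathbf H_1,\dots,\mathbf H_r$ be connected, each with $m$ edges and $v$ vertices, where $v\in\{m,m+1\}$. Then
\begin{equation}\label{eq-expansion}
\Eb\Big[\prod_{i=1}^rF_{\mathbf H_i}(Y_i)\Big]=\prod_{i=1}^r|\mathbf H_i|^{-1/2}\sum_{S_1\in\mathbf H_1,\dots,S_r\in\mathbf H_r}\Eb\Big[\prod_{i=1}^r\psi_{S_i}(Y_i)\Big].
\end{equation}
For a tuple in this sum write $U=S_1\cup\dots\cup S_r$.

\begin{lemma}\label{lem-power}
The tuples with $\vv(U)-\ee(U)<r(v-m)/2$ contribute $O(n^{-1+o(1)})$ to \eqref{eq-expansion}, uniformly in the $\mathbf H_i$.
\end{lemma}
\begin{proof}
Given $\sigma$, a nonempty product of factors $|A_e-p|$ and $|B_e-p|$ for a single $e$ has mean at most $(k+1)p$. So each expectation in the sum has absolute value at most
\[
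((k+1)p)^{\ee(U)}(p(1-p))^{-rm/2}=n^{rm/2-\ee(U)+o(1)}.
\]
There are at most $n^{j}m^{O(m)}$ tuples with $\vv(U)=j$, and the prefactor is $n^{-rv/2+o(1)}$. Thus each of the $O(m^2)$ values of $(\vv(U),\ee(U))$ contributes at most $n^{\vv(U)-\ee(U)-r(v-m)/2+o(1)}$. The claim follows because $r(v-m)/2$ is an integer.
\end{proof}

Call a tuple \emph{paired} if it splits into $r/2$ pairs of equal graphs, with different pairs vertex-disjoint.

\begin{lemma}\label{lem-paired}
If $S_1,\dots,S_r$ are trees with $\vv(U)-\ee(U)\ge r/2$ and $\Eb[\prod_i\psi_{S_i}(Y_i)]\ne0$, then the tuple is paired.
\end{lemma}
\begin{proof}
By \eqref{eq-edge-moments} and Lemma~\ref{lem-labels}(i), each pendant edge of $U$ lies in at least two of the $S_i$. In particular, each component of $U$ contains at least two of the $S_i$. A connected graph has $\vv-\ee\le1$, with equality only for trees. So $U$ has exactly $r/2$ components, and each is a tree formed by exactly two of the $S_i$. Both of these are connected and contain all pendant edges of the component, so both equal the component.
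\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-moments}(1)]
For $\mathbf H\in\mathcal T_m$, the last two lemmas reduce $\Eb[F_{\mathbf H}(A)F_{\mathbf H}(B)]$ to the terms with $S_1=S_2$. By Lemma~\ref{lem-labels}(iii) it therefore equals $\rho^m+O(n^{-1+o(1)})$. Now sum over the $|\mathcal T_m|=n^{o(1)}$ trees. The formula for $f_{\mathcal C}$ is immediate from Lemma~\ref{lem-labels}(iii).
\end{proof}

\subsection{The second moment}

\begin{proof}[Proof of Proposition~\ref{prop-moments}(2)]
For $\mathbf H,\mathbf H'\in\mathcal T_m$, apply \eqref{eq-expansion} to $F_{\mathbf H}(A)F_{\mathbf H}(B)F_{\mathbf H'}(A)F_{\mathbf H'}(B)$. Up to $O(n^{-1+o(1)})$ only paired tuples contribute, and for these $U$ is a forest. By Lemma~\ref{lem-labels}(iii), the pairing $\{1,2\},\{3,4\}$ contributes at most $\rho^{2m}$. The other two pairings occur only if $\mathbf H=\mathbf H'$, and then contribute at most $1$ and $\rho^{2m}$. Hence
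\[
\Eb[f_{\mathcal T}^2]\le|\mathcal T_m|^2\rho^{2m}+2|\mathcal T_m|+o(1)=\Eb[f_{\mathcal T}]^2+2|\mathcal T_m|+o(1).
\]
Next apply \eqref{eq-expansion} to $f_{\mathcal C}^2$. Pairs of vertex-disjoint cycles contribute at most $\Eb[f_{\mathcal C}]^2$, by independence. Pairs of equal cycles contribute at most $k$, by Lemma~\ref{lem-labels}(ii). All other pairs have $\ee(U)>\vv(U)$ and contribute $o(1)$, by Lemma~\ref{lem-power}.
\end{proof}

\section{Low-degree hardness of detection}\label{sec-lower}

This section proves Theorem~\ref{thm-lower}, so we assume $s<\sqrt\alpha$ and $\epsilon^2\lambda s<1$. Fix $s_1\in(s,\sqrt\alpha)$ and $\kappa\in(\sqrt{\epsilon^2\lambda s},1)$, and then a constant integer $N\ge3$ so large that
\begin{equation}\label{eq-def-N}
(2k)^{2/N}s\le s_1,\qquad (2k)^{2/N}\theta\le\kappa/\sqrt n .
\end{equation}
Let $\Qb_e$ be the law of $(A_e,B_e)$ under $\Qb$, and recall that $\Pb_e$ in \eqref{eq-edge-law} depends on $\sigma$. The two laws differ by $O(1/n)$ at each point of $\{0,1\}^2$. Since $\epsilon,s\in(0,1)$, each point has $\Pb_e$-mass at least a positive constant times $1/n$. So there is a constant $M\ge1$ such that, for all $\sigma$ and $e$,
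\begin{equation}\label{eq-def-M}
\sum_{x\in\{0,1\}^2}\frac{(\Pb_e(x)-\Qb_e(x))^2}{\Pb_e(x)}\le\frac Mn .
\end{equation}
Finally, choose $\gamma=\gamma_n$, a constant $\delta\in(0,\frac17]$, and $D$ so that
\begin{equation}\label{eq-def-gamma}
n^{\gamma/2}=32M,\qquad s_1^2(32M)^{4\delta}<\alpha,\qquad D=\lfloor n^\delta\rfloor .
\end{equation}
As $\gamma\to0$, we may assume $2N\gamma<1$.

\subsection{Admissible graphs}

\begin{defn}
An edge set $S$ is \emph{dense} if $\Phi(S):=(1-\gamma)\ee(S)-\vv(S)$ is positive. An \emph{obstruction} is either a cycle of length at most $N$ or an inclusion-minimal dense edge set. A graph is \emph{admissible} if it contains no obstruction. We put $w(S)=1$ if $S$ is admissible and $w(S)=0$ otherwise.
\end{defn}

Let $S$ be an admissible edge set. No component $S'$ of $S$ is dense, and a component that is not a tree has more than $N$ edges. Therefore
\begin{equation}\label{eq-rank}
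\beta(S')\le\gamma\,\ee(S')+1,\qquad \beta(S)\le(\gamma+\tfrac1N)\,\ee(S)\le\tfrac2N\,\ee(S).
\end{equation}
The next lemma says that obstructions are rare in sparse random graphs, and that unlabeled admissible graphs are few. Its proof is a direct count, given in Section~\ref{app-sums}.

\begin{lemma}\label{lem-sums}
The following sums are bounded.
\begin{enumerate}
\item[(i)] $\sum_K(4M/n)^{\ee(K)}=O(1)$, where $K$ ranges over unions of obstructions with $\ee(K)\le D$.
\item[(ii)] $\sum_{\mathbf H}s_1^{2\ee(\mathbf H)}=O(1)$, where $\mathbf H$ ranges over unlabeled admissible graphs with no isolated vertices and at most $D$ edges.
\end{enumerate}
\end{lemma}

\subsection{Reduction to admissible moments}

The following proposition takes the place of conditioning.

\begin{proposition}\label{prop-weight}
There is a random variable $u=u(\sigma,A,B)$ with $\Eb[u]=1$ and $\Eb[u^2]=O(1)$ such that
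\begin{equation}\label{eq-weight}
\Eb[u\,\phi_{S_1,S_2}]=w(S_1\cup S_2)\,\Eb[\phi_{S_1,S_2}]\qquad\text{whenever }\ee(S_1\cup S_2)\le D .
\end{equation}
\end{proposition}
\begin{proof}
For an edge $e$ and an edge set $K$, let
\[
Z_e=1-\frac{\Qb_e(A_e,B_e)}{\Pb_e(A_e,B_e)},\qquad Z_K=\prod_{e\in K}Z_e .
\]
Given $\sigma$, the $Z_e$ are independent, and $\Eb[Z_e^2\mid\sigma]\le M/n$ by \eqref{eq-def-M}. For any function $h$ of $(A_e,B_e)$,
\[
\Eb[Z_eh\mid\sigma]=\Eb[h\mid\sigma]-\Eb_{\Qb}[h].
\]
The right-hand side is $0$ for $h=1$, and is $\Eb[h\mid\sigma]$ for $h\in\{\bar A_e,\bar B_e,\bar A_e\bar B_e\}$. Multiplying over edges and averaging over $\sigma$, we find that the $Z_K$ are orthogonal, that $\Eb[Z_K^2]\le(M/n)^{\ee(K)}$, and that
\begin{equation}\label{eq-select}
\Eb[Z_K\,\phi_{S_1,S_2}]=\mathbf 1_{\{K\subset S_1\cup S_2\}}\,\Eb[\phi_{S_1,S_2}].
\end{equation}
Let $\widehat w(K)=\sum_{J\subset K}(-1)^{\ee(K)-\ee(J)}w(J)$, so that $w(U)=\sum_{K\subset U}\widehat w(K)$ by inclusion--exclusion. Define
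\[
u=\sum_{K:\ \ee(K)\le D}\widehat w(K)\,Z_K .
\]
Then \eqref{eq-select} gives \eqref{eq-weight}, and the case $S_1=S_2=\emptyset$ gives $\Eb[u]=1$.

Suppose that some edge $e\in K$ lies in no obstruction contained in $K$. Then $w(J\cup\{e\})=w(J)$ for all $J\subset K\setminus\{e\}$, so $\widehat w(K)=0$. Thus $\widehat w$ is supported on unions of obstructions. Since $|\widehat w(K)|\le2^{\ee(K)}$, Lemma~\ref{lem-sums}(i) yields
\[
\Eb[u^2]\le\sum_{K:\ \ee(K)\le D}\widehat w(K)^2(M/n)^{\ee(K)}=O(1).\qedhere
\]
\end{proof}

\subsection{Bounds on admissible moments}

It remains to estimate moments of the unconditioned aligned model.

\begin{proposition}\label{prop-admissible}
If $f=\sum\widehat f(S_1,S_2)\phi_{S_1,S_2}$ is invariant and has degree at most $D$, then
\begin{equation}\label{eq-admissible}
\sum_{S_1,S_2}\big|\widehat f(S_1,S_2)\big|\,w(S_1\cup S_2)\,\big|\Eb[\phi_{S_1,S_2}]\big|\le O(1)\cdot\sqrt{\Eb_{\Qb}[f^2]} .
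\end{equation}
\end{proposition}

From here on, $S,S_1,S_2$ range over admissible edge sets with at most $D$ edges; no other terms contribute to \eqref{eq-admissible}. The letters $I,I'$ range over admissible graphs with at most $D$ edges, which \emph{may have isolated vertices}.

Write $I\prec S$ if $I$ is a subgraph of $S$ and every vertex of $V(S)\setminus V(I)$ has degree at least $2$ in $S$. Such a pair has \emph{type} $(b,t)$ if $\vv(S)-\vv(I)=b$ and $\ee(S)-\ee(I)=b+t$. Informally, $S$ arises from $I$ by adding $t$ paths and some cycles. This gives the following counts, proved in Section~\ref{app-extensions}.

\begin{lemma}\label{lem-extensions}
A pair $I\prec S$ of type $(b,t)$ has $t\ge0$ and $\iso(I)\le2t$. Moreover:
\begin{enumerate}
\item[(i)] given $I$, $b$ and $t$, there are at most $n^b(2D)^{3t}$ choices of $S$;
\item[(ii)] given $S$ and $t$, there are at most $2^{\ee(S)/N}(2D)^{2t}$ choices of $I$.
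\end{enumerate}
\end{lemma}

Define weights $\Lambda$ and a matrix $\mathtt X$ by
\[
\Lambda(I)=4^{-\iso(I)}s_1^{\ee(I)},\qquad
\mathtt X(I,S)=\mathbf 1_{\{I\prec S\}}\,2^{\iso(I)-\ee(S)/N}\Big(\frac{\kappa}{\sqrt n}\Big)^{\ee(S)-\ee(I)} .
\]

\begin{lemma}\label{lem-factor}
We have $w(S_1\cup S_2)\,|\Eb[\phi_{S_1,S_2}]|\le\sum_I\Lambda(I)\,\mathtt X(I,S_1)\,\mathtt X(I,S_2)$.
\end{lemma}
\begin{proof}
Assume that the left-hand side is nonzero, so that $U=S_1\cup S_2$ is admissible. Let $I$ have vertex set $V(S_1)\cap V(S_2)$ and edge set $S_1\cap S_2$. A vertex outside $I$ with degree $1$ in $S_1$ or $S_2$ would give a pendant edge of $U$ lying in only one of them. This is excluded by \eqref{eq-edge-moments} and Lemma~\ref{lem-labels}(i). Hence $I\prec S_1$ and $I\prec S_2$.

Both coefficients of $\Eb[\bar A_e\bar B_e\mid\sigma]$ in \eqref{eq-edge-moments} lie in $[0,s]$. So Lemma~\ref{lem-labels}(ii), \eqref{eq-rank} and \eqref{eq-def-N} give
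\[
|\Eb[\phi_{S_1,S_2}]|\le k^{2\ee(U)/N}s^{\ee(I)}\theta^{\ee(U)-\ee(I)}
\le2^{-2\ee(U)/N}s_1^{\ee(I)}\Big(\frac\kappa{\sqrt n}\Big)^{\ee(U)-\ee(I)} .
\]
Since $\ee(S_1)+\ee(S_2)=\ee(U)+\ee(I)\le2\ee(U)$, this is at most $\Lambda(I)\mathtt X(I,S_1)\mathtt X(I,S_2)$.
\end{proof}

\begin{lemma}\label{lem-norm}
The operator norm of $\mathtt X$ satisfies $\|\mathtt X\|_{\mathrm{op}}^2\le4/(1-\kappa^2)$.
\end{lemma}
\begin{proof}
We use Schur's test. For $I\prec S$ of type $(b,t)$ put
\[
\mathtt X_1(I,S)=\Big(\frac{\kappa^2}n\Big)^b\Big(\frac4{\sqrt n}\Big)^t,\qquad
\mathtt X_2(I,S)=2^{-\ee(S)/N}\Big(\frac4{\sqrt n}\Big)^t,
\]
and let both vanish on other pairs. As $\iso(I)\le2t$ and $\kappa<1$, we have $\mathtt X\le\sqrt{\mathtt X_1\mathtt X_2}$ entrywise. By Lemma~\ref{lem-extensions} and $D\le n^{1/7}$,
\[
\sum_S\mathtt X_1(I,S)\le\sum_{b,t\ge0}\kappa^{2b}\Big(\frac{32D^3}{\sqrt n}\Big)^t\le\frac2{1-\kappa^2},\qquad
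\sum_I\mathtt X_2(I,S)\le\sum_{t\ge0}\Big(\frac{16D^2}{\sqrt n}\Big)^t\le2 .
\]
For unit vectors $x,y$, the Cauchy--Schwarz inequality now gives
\[
|x^{\top}\mathtt Xy|^2\le\Big(\sum_{I,S}x_I^2\,\mathtt X_1(I,S)\Big)\Big(\sum_{I,S}y_S^2\,\mathtt X_2(I,S)\Big)\le\frac4{1-\kappa^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-admissible}]
Let $\mathtt F$ be the matrix with entries $|\widehat f(S_1,S_2)|$, and let $\mathtt Y=\mathtt X\mathtt F\mathtt X^{\top}$. By Lemma~\ref{lem-norm} and orthonormality, its Frobenius norm satisfies
\[
\|\mathtt Y\|_{\mathrm F}\le\|\mathtt X\|_{\mathrm{op}}^2\|\mathtt F\|_{\mathrm F}\le O(1)\cdot\sqrt{\Eb_{\Qb}[f^2]} .
\]
By Lemma~\ref{lem-factor}, the left-hand side of \eqref{eq-admissible} is at most $\sum_I\Lambda(I)\mathtt Y(I,I)$.

Since $f$ is invariant, $\mathtt F(\pi_1S_1,\pi_2S_2)=\mathtt F(S_1,S_2)$ for all permutations $\pi_1,\pi_2$. Also $\mathtt X(\pi I,\pi S)=\mathtt X(I,S)$. Hence $\mathtt Y(\pi_1I,\pi_2I')=\mathtt Y(I,I')$. In particular, $\mathtt Y$ is constant on $\mathbf I\times\mathbf I$ for each unlabeled graph $\mathbf I$, and so
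\[
\sum_{I\in\mathbf I}\mathtt Y(I,I)=\Big(\sum_{I,I'\in\mathbf I}\mathtt Y(I,I')^2\Big)^{1/2}.
\]
Applying the Cauchy--Schwarz inequality over the unlabeled graphs $\mathbf I$, we obtain
\[
\sum_I\Lambda(I)\mathtt Y(I,I)\le\Big(\sum_{\mathbf I}\Lambda(\mathbf I)^2\Big)^{1/2}\|\mathtt Y\|_{\mathrm F}.
\]
Each $\mathbf I$ consists of a graph $\mathbf H$ as in Lemma~\ref{lem-sums}(ii) together with $j\ge0$ isolated vertices. Thus $\sum_{\mathbf I}\Lambda(\mathbf I)^2\le\sum_{j\ge0}16^{-j}\sum_{\mathbf H}s_1^{2\ee(\mathbf H)}=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
By Lemma~\ref{lem-symmetry} we may take $f$ invariant and compute its $\Pb$-moments in the aligned model. Subtracting a constant, we may also assume $\Eb_{\Qb}[f]=0$. Let $u$ be given by Proposition~\ref{prop-weight}. Since $\Eb[u]=1$,
\[
|\Eb[f]|\le\big|\Eb[u(f-\Eb[f])]\big|+\big|\Eb[uf]\big| .
\]
The first term is at most $\sqrt{\Eb[u^2]\Var[f]}\le O(1)\cdot\sqrt{\Var_{\Pb}[f]}$. By \eqref{eq-weight} and Proposition~\ref{prop-admissible}, the second is at most $O(1)\cdot\sqrt{\Var_{\Qb}[f]}$.
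\end{proof}

\appendix

\section{Supplementary proofs for Section~\ref{sec-upper}}

\subsection{Proof of Lemma~\ref{lem-labels}}\label{app-labels}

We use the classical flow expansion of the Potts model. Orient the edges of $U$, and let $\zeta$ be a primitive $k$-th root of unity. For $e=(i,j)$ we have $\omega_e=\sum_{x\in\mathbb Z_k\setminus\{0\}}\zeta^{x(\sigma_i-\sigma_j)}$. Expanding the product and averaging over each $\sigma_i$ gives
\[
R=\sum_{x}\ \prod_{e:\,x_e=0}a_e\prod_{e:\,x_e\ne0}b_e .
\]
Here $x\in\mathbb Z_k^U$ ranges over flows, that is, assignments with zero net outflow modulo $k$ at every vertex. A flow vanishes on pendant edges, which gives (i). Any values outside a spanning forest extend uniquely to a flow, so there are $k^{\beta(U)}$ flows, which gives (ii). A forest carries only the zero flow, and the flows on a cyclically oriented cycle are the constants, which gives (iii).\qed

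\subsection{Proof of Lemma~\ref{lem-algorithm}}\label{app-algorithm}

The trees in $\mathcal T_m$ and their automorphism numbers can be listed by brute force in time $m^{O(m)}=n^{o(1)}$. So it suffices to compute $F_{\mathbf H}(A)$ for one connected $\mathbf H$ with $m$ edges. Write $\hom(J,A)$ and $\operatorname{inj}(J,A)$ for the numbers of homomorphisms and injective homomorphisms from $J$ to $A$. Then
\[
\Aut(\mathbf H)\sum_{S\in\mathbf H}\prod_{e\in S}(A_e-p)=\sum_J(-p)^{m-\ee(J)}\operatorname{inj}(J,A),
\]
where $J$ ranges over the $2^m$ spanning subgraphs of a fixed copy of $\mathbf H$. By M\"obius inversion on the partition lattice (see \cite[Section~5.2]{Lovasz12}),
\[
\operatorname{inj}(J,A)=\sum_{\mathcal P}\hom(J/\mathcal P,A)\prod_{W\in\mathcal P}(-1)^{|W|-1}(|W|-1)! .
\]
Here $\mathcal P$ ranges over the $m^{O(m)}$ partitions of $V(J)$, and $J/\mathcal P$ is obtained by merging each block into one vertex. A quotient with a loop has no homomorphism to $A$.

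Finally, $\hom(\cdot,A)$ is multiplicative over components. For a connected graph with at most $m+1$ vertices, it is computed by checking the at most $n(\log n)^m=n^{1+o(1)}$ homomorphisms of a spanning tree.\qed

\section{Counting lemmas for graphs}

\subsection{Proof of Lemma~\ref{lem-sums}}\label{app-sums}

\emph{Item (i).} Call a cycle \emph{short} if its length is at most $N$. We first show that a nonempty connected union $K$ of obstructions is either a short cycle or dense.

Suppose that $K$ is not a short cycle. Then $K$ contains a dense obstruction, or two distinct short cycles with a common vertex. The union of two such cycles has $\ee-\vv\ge1>2N\gamma\ge\gamma\ee$. So in both cases $K$ has a dense subset, and we let $S$ be an inclusion-maximal one. If $S\ne K$, then by connectivity some obstruction $T\subset K$ with $T\not\subset S$ shares a vertex with $S$. There are two cases.
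\begin{itemize}
\item If $T$ is a minimal dense set, then $\Phi(S\cap T)\le0$. Since $\vv(S\cup T)+\vv(S\cap T)\le\vv(S)+\vv(T)$, we get $\Phi(S\cup T)\ge\Phi(S)+\Phi(T)-\Phi(S\cap T)>0$.
\item If $T$ is a short cycle, then adding it to $S$ adds $a\in[1,N]$ edges and at most $a-1$ vertices. So $\Phi(S\cup T)\ge\Phi(S)+1-\gamma a>0$.
\end{itemize}
Both contradict maximality, so $K=S$ is dense.

Every obstruction is connected, because $\Phi$ is additive over components. So each component of a union of obstructions is again such a union. The sum in (i) is therefore at most $\exp(\Sigma)$, where $\Sigma$ is the sum of $(4M/n)^{\ee(K)}$ over short cycles and dense edge sets $K$ with at most $D$ edges.

The short cycles contribute at most $\sum_{\ell\le N}(4M)^\ell=O(1)$ to $\Sigma$. The number of edge sets with $j\le D$ edges and $v<j$ vertices is at most
\[
\frac{n^v}{v!}\cdot\frac{(v^2/2)^j}{j!}=2^{-j}\,\frac{v^v}{v!}\,\frac{v^j}{j!}\,n^vv^{j-v}\le2^{-j}\exp(2v)\,n^vD^{j-v}\le4^jn^vD^{j-v}.
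\]
Dense sets have $j-v>\gamma j$, and $D\le\sqrt n$. So by \eqref{eq-def-gamma}, those with given $j$ and $v$ contribute at most
\[
(16M)^j(D/n)^{j-v}\le(16M)^jn^{-\gamma j/2}=2^{-j}.
\]
Hence $\Sigma\le O(1)+\sum_{j\ge1}j2^{-j}=O(1)$.

\medskip\noindent\emph{Item (ii).} By \eqref{eq-rank}, a connected admissible graph with $j\in[1,D]$ edges consists of a spanning tree and at most $\gamma j+1$ further edges. Each further edge has at most $j^2$ possible positions. By \eqref{eq-def-gamma} we have $j^{2\gamma}\le n^{2\delta\gamma}=(32M)^{4\delta}$. So the part $\Sigma'$ of the sum in (ii) that comes from nonempty connected graphs satisfies
\[
\Sigma'\le\sum_{j\ge1}j^2\big(s_1^2(32M)^{4\delta}\big)^j\sum_{i\le j}|\mathcal T_i| .
\]
This series does not depend on $n$, and it converges by \eqref{eq-otter} and \eqref{eq-def-gamma}. An unlabeled graph is a multiset of connected ones, and $(1-x)^{-1}\le\exp(2x)$ for $0\le x\le s_1^2<\frac12$. So the whole sum is at most $\exp(2\Sigma')=O(1)$.\qed

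\subsection{Proof of Lemma~\ref{lem-extensions}}\label{app-extensions}

Let $I\prec S$ have type $(b,t)$. Call the vertices and edges of $S$ that are not in $I$ \emph{new}. The new edges have $2b+2t$ half-edges. Each new vertex meets at least two edges, all of them new. Leave two half-edges unmarked at each new vertex, and \emph{mark} all other half-edges of new edges. Exactly $2t$ half-edges are marked, so $t\ge0$. Since $S$ has no isolated vertices, each isolated vertex of $I$ carries a marked half-edge, so $\iso(I)\le2t$.

Form a graph $S^*$ from $S$ by detaching each marked half-edge from its vertex and giving it a fresh endpoint of its own. In $S^*$, new vertices have degree $2$, fresh vertices have degree $1$, and vertices of $I$ meet no new edge. So the new edges make up whole components of $S^*$. These are $t$ paths, whose ends are the $2t$ fresh vertices, and some cycles.

\medskip\noindent\emph{Item (i).} Orient these paths and cycles, and number the paths. Given $I$, the graph $S$ is determined by the following data:
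\begin{itemize}
\item the set of new vertices, with at most $n^b/b!$ choices;
\item the vertices of $S$ from which the $t$ starts and the $t$ ends of the paths were detached, with at most $(2D)^{2t}$ choices, as $\vv(S)\le2D$;
\item the successor map, which is a bijection from the new vertices and starts to the new vertices and ends, with at most $(b+t)!\le b!\,D^t$ choices, as $b+t\le D$.
\end{itemize}
The product is at most $n^b(2D)^{3t}$.

\medskip\noindent\emph{Item (ii).} Given $S$, there are at most $(2D)^{2t}$ choices for the marked half-edges. They determine $S^*$ and the $t$ paths. The components of $S^*$ that are cycles are vertex-disjoint cycles of the admissible graph $S$, so there are at most $\ee(S)/N$ of them. Hence there are at most $2^{\ee(S)/N}$ ways to decide which of them are new. The new edges and new vertices are then the edges and the non-fresh vertices of the paths and the chosen cycles, and this determines $I$.\qed

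\end{document}
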